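# Condition Numbers Add in First-Order Minimax Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-block minimax bilevel problem contains a strongly concave maximization with condition number $\kappa_f$ and $n$ strongly convex lower-level problems with condition number $\kappa_g$. Nesting the best known minimax and bilevel methods multiplies their costs. With Lipschitz constants and initial gap normalized to one, it takes $\widetilde{\mathcal O}(n\kappa_g^{3}\sqrt{\kappa_f\kappa_g}/\epsilon)$ gradients to reach $\|\nabla\Phi\|^2\le\epsilon$. We ask whether this product is necessary, and show that the deterministic first-order complexity is
$$\widetilde\Theta\big(n\kappa_g^3\sqrt{\kappa_f+\kappa_g}\,/\epsilon\big).$$
The maximization is therefore free until $\kappa_f$ exceeds $\kappa_g$. For general Lipschitz constants, we determine the optimal numbers of upper-level and lower-level queries separately, and attain both at once. The lower bounds hold for all deterministic algorithms, even when both levels have Lipschitz Hessians.

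## 1 Introduction

The object of this paper is the multi-block minimax bilevel problem of Yang, Si, Lyu and Ji [1]:
$$\min_x\ \Phi(x):=\max_y\ \frac1n\sum_{i=1}^n f_i\big(x,y,z_i^*(x)\big)\qquad\text{s.t.}\quad z_i^*(x)=\arg\min_z g_i(x,z).\tag{1}$$
Each $f_i$ is strongly concave in the shared variable $y$, each $g_i$ is strongly convex in $z$, and $\Phi$ may be nonconvex. Problems of this form arise in multi-task AUC maximization and robust learning [1–3].

With exact gradients, the MemCS method of [1] solves (1) in $\widetilde{\mathcal O}(n/\epsilon)$ queries, as if the maximization were absent. This notation hides the condition numbers, and with them the cost of the third level. The best explicit bound we can assemble from published results runs an optimal minimax method [10, 11] on top of accelerated hypergradient evaluations [7, 8]. It pays $\sqrt{\kappa_f}$ times the best known cost of ordinary bilevel optimization. This looks unavoidable, since a maximization alone provably costs a factor $\sqrt{\kappa_f}$ [11, 12].

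Problem (1), however, has a special feature: the lower level does not see $y$. We ask what the maximization costs once this is exploited. Our contributions are the following.

- We give two fully first-order methods. LazyMax reuses one maximization across many lower-level solves, and LazyLL reuses one lower-level solve across many ascent steps. In the normalized setting, they improve on the nested bound by a factor $\sqrt{\min\{\kappa_f,\kappa_g\}}$.
- We prove lower bounds that match in $n$, $\kappa_f$, $\kappa_g$, $\epsilon$ and the Lipschitz constants, up to logarithms. They bound the queries to each level, however many queries are made to the other.
- Technically, we build a hard nonconvex function on a binary tree. It splits into bounded pieces, one per scale, which allows us to realize it exactly through the solution of a strongly convex problem with Lipschitz Hessian.

## 2 Related Work

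**Minimax bilevel optimization.** Special cases and variants of (1) were studied in [2–5]. Fully first-order methods for (1) appear in [1], building on the Lagrangian estimator of [6]. We know of no earlier lower bound for (1) beyond those inherited from two-level problems.

**Condition numbers in two-level problems.** Nonconvex-strongly-concave minimax optimization has complexity $\widetilde\Theta(\sqrt{\kappa_f}/\epsilon)$ [10–12]. For bilevel optimization, Chen, Ji and Zhang [8] give the upper bound $\widetilde{\mathcal O}(\kappa_g^{7/2}/\epsilon)$, and the lower bound $\Omega(\kappa_g^{5/2}/\epsilon)$ for quadratic lower levels. A randomized finite-sum method with exponent $7/2$ appears in [9]. The case of bounded $\kappa_f$ in our lower bound also has exponent $7/2$.

**Techniques.** Skipping calls to one of two oracles is the idea of gradient sliding [13]. The proximal steps in LazyLL follow the Catalyst scheme of [11]. Our lower bound uses zero-chains and resisting rotations [14], and hides links from half of the components as in [15]. It also uses paths in the primal [16], dual [11, 12] and lower-level [8] variables. Storing a hard function in a scalar lower-level variable was used for stochastic lower bounds in [17, 18]. The closest construction is that of Pan and Yang [18], who store one small bounded correction. Our argument must store the entire nonconvex part, which is the purpose of the tree and of Proposition 4.8.

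## 3 Algorithms

With the constants of Section 4.1, define
$$\kappa_f=\frac{L_{f,1}}{\mu_f},\qquad \kappa_g=\frac{L_{g,1}}{\mu_g},\qquad \chi=\frac{L_{f,0}L_{g,2}}{L_{f,1}\mu_g},\qquad \ell=8L_{f,1}\kappa_g^2\chi .$$
The number $\chi$ compares the curvature contributed by $z_i^*$ with that contributed by $f_i$. It equals $\kappa_g$ when all Lipschitz constants are one. We also write
$$H(x,y)=\frac1n\sum_i f_i(x,y,z_i^*(x)),\qquad y^*(x)=\arg\max_yH(x,y),$$
and let $J_i(x)$ be the Jacobian of $x\mapsto(x,z_i^*(x))$.

### 3.1 Separating the Two Oracles

Both methods use two routines built on accelerated gradient descent (AGD).

**Max$(x,\beta,\bar y)$** computes $\hat z_i\approx z_i^*(x)$ once. Holding these fixed, it computes
$$\hat y\approx\arg\max_y\ \frac1n\sum_if_i(x,y,\hat z_i)-\frac\beta2\|y-\bar y\|^2 .$$
It returns $\hat y$ and the vectors $p_i=(p_i^x,p_i^z)=\nabla_{(x,z)}f_i(x,\hat y,\hat z_i)$. The ascent steps make no query to $g_i$.

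**Pull$(x,\{p_i\})$** estimates $\frac1n\sum_iJ_i(x)^\top p_i$ without querying $f_i$. It approximates $z_i^*(x)$ and
$$z_{\lambda,i}=\arg\min_z\ \langle p_i^z,z\rangle+\lambda g_i(x,z),$$
and returns the average of
$$d_i=p_i^x+\lambda\big(\nabla_xg_i(x,z_{\lambda,i})-\nabla_xg_i(x,z_i^*(x))\big).\tag{2}$$
This is the estimator of [6] with $f_i$ linearized. The inner tolerances and $1/\lambda$ are inverse polynomials in the problem parameters (Appendix C).

### 3.2 LazyMax: Reusing the Maximization

When $\kappa_f\le\chi$, the stepsize is limited by the variation of $J_i$. The vectors $p_i$ change more slowly and can be reused.

**Algorithm 1** LazyMax

1. Set $x_0=0$ and $\eta=\sqrt\epsilon/(8\ell)$. Repeat steps 2–4 for $t=0,1,\dots$
2. If $\lceil\chi/\kappa_f\rceil$ divides $t$, refresh $\{p_i\}$ by Max$(x_t,0,0)$.
3. Set $d^t=\text{Pull}(x_t,\{p_i\})$. If $\|d^t\|\le\frac34\sqrt\epsilon$, return $x_t$.
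4. Set $x_{t+1}=x_t-\eta\, d^t/\|d^t\|$.

### 3.3 LazyLL: Reusing the Lower Level

When $\kappa_f>\chi$, we regularize $y$ just enough to make the proximal problem in $x$ well conditioned. Set $\beta=L_{f,1}/\chi$ and
$$\varphi_{t,\bar y}(x)=\max_y\Big\{H(x,y)-\frac\beta2\|y-\bar y\|^2\Big\}+\ell\|x-x_t\|^2,\qquad D_t(\bar y)=\min_x\varphi_{t,\bar y}(x).$$
A gradient of $\varphi_{t,\bar y}$ takes one call to Max and one to Pull.

**Algorithm 2** LazyLL

1. Set $x_0=0$. Repeat steps 2–4 for $t=0,1,\dots$
2. Maximize $D_t$ by AGD. To estimate $\nabla D_t(\bar y)$, compute $\hat x\approx\arg\min\varphi_{t,\bar y}$ by AGD, obtain $\hat y$ from Max$(\hat x,\beta,\bar y)$, and use $\beta(\hat y-\bar y)$.
3. For the final $\bar y$, compute $x_{t+1}\approx\arg\min\varphi_{t,\bar y}$.
4. If $\|x_{t+1}-x_t\|\le\sqrt\epsilon/(4\ell)$, return $x_{t+1}$.

## 4 Main Results

### 4.1 Assumptions

**Definition 4.1.** A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$. An $f$-query returns the value and gradient of one $f_i$ at one point, and a $g$-query does the same for one $g_i$. A deterministic algorithm chooses its queries and its output as arbitrary functions of earlier answers.

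**Assumption 4.2.** All $f_i$ and $g_i$ are $C^2$. Each $f_i$ is $L_{f,1}$-smooth and $\mu_f$-strongly concave in $y$. Each $g_i$ is $L_{g,1}$-smooth and $\mu_g$-strongly convex in $z$.

**Assumption 4.3.** We have $\|\nabla_zf_i\|\le L_{f,0}$. The Hessians of $f_i$ and $g_i$ are $L_{f,2}$- and $L_{g,2}$-Lipschitz. The constants satisfy $\chi\ge1$.

**Assumption 4.4.** We have $\Phi(0)-\inf\Phi\le\Delta$, $\|y^*(0)\|\le B$ and $\|z_i^*(0)\|\le B$, where $\Delta,B>0$.

These assumptions follow [1] with two changes. We state the bound on $\nabla_zf_i$, which [1] uses in its Lemma D.4. We omit the bounds on $\nabla_xf_i$, $\nabla_xg_i$ and block heterogeneity, which control sampling noise there. The condition $\chi\ge1$ can always be met by enlarging $L_{g,2}$.

### 4.2 Convergence analysis

The first proposition separates the curvature of $H(\cdot,y)$ from the curvature added by the maximization.

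**Proposition 4.5.** *Under Assumptions 4.2 and 4.3, $\|J_i\|\le2\kappa_g$ and $H(\cdot,y)$ is $\ell$-smooth. For $\beta\ge0$, the maximizer of $H(x,\cdot)-\frac\beta2\|\cdot-\bar y\|^2$ is $\frac{2L_{f,1}\kappa_g}{\mu_f+\beta}$-Lipschitz in $x$, and the maximum is $\big(\ell+\frac{4L_{f,1}^2\kappa_g^2}{\mu_f+\beta}\big)$-smooth. In particular, $\Phi$ is $L_\Phi$-smooth with $L_\Phi=\ell\big(1+\frac{\kappa_f}{2\chi}\big)$.*

**Proposition 4.6.** *Under the same assumptions, if $\|p_i^z\|\le L_{f,0}$, then the vector in (2) satisfies*
$$\|d_i-J_i(x)^\top p_i\|\le\frac{\kappa_gL_{g,2}L_{f,0}^2}{\mu_g^2\lambda}.$$

Both are proved in Appendix B. Our complexities are expressed through
$$\mathcal N_f=\frac{nL_{f,1}\Delta}{\epsilon}\,\kappa_g^2\min\{\chi,\kappa_f\}\sqrt{\kappa_f},\qquad \mathcal N_g=\frac{nL_{f,1}\Delta}{\epsilon}\,\kappa_g^{5/2}\sqrt{\chi\max\{\chi,\kappa_f\}}.$$

**Theorem 4.7** (Upper bound). *Suppose Assumptions 4.2–4.4 hold and $\epsilon\le L_{f,1}\Delta$. Run LazyMax if $\kappa_f\le\chi$, and LazyLL otherwise. The output is $\epsilon$-stationary, and the method makes $\widetilde{\mathcal O}(\mathcal N_f)$ $f$-queries and $\widetilde{\mathcal O}(\mathcal N_g)$ $g$-queries.*

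The proof is in Appendix C and does not use $L_{f,2}$.

### 4.3 Lower bounds

Negative curvature of order $\ell$ can only come from the lower level when $\chi$ is large. The next proposition describes functions that a lower level can produce. We say that a smooth map $h$ has **size** $(A,\tau)$ if $\|\nabla^jh\|\le A\tau^{-j}$ everywhere for $j=0,1,2,3$.

**Proposition 4.8.** *There are absolute constants $c,C>0$ with the following property. Let $h=\sum_kh_k$ be a finite sum in which $h_k$ has size $(A_k,\tau_k)$, and put $\gamma_j=\sum_kA_k\tau_k^{-j}$. If $\gamma_1\le c$, there is a smooth $G(\zeta,w)\ge0$ that vanishes exactly when $w=h(\zeta)$ and satisfies*
$$\big\|\nabla^2\big(G-\tfrac12w^2\big)\big\|\le\tfrac12,\qquad\|\nabla^3G\|\le C\gamma_2 .$$
*Moreover, $G$ is a smooth function of $w$ and the values $h_k(\zeta)$, and this function depends only on the $\tau_k$.*

Appendix D proves this proposition and applies it to obtain the following.

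**Theorem 4.9** (Lower bound). *Fix $n\ge1$ and constants with $\kappa_f,\kappa_g\ge225$, $\chi\ge1$ and $L_{f,2}\ge L_{f,1}^2/L_{f,0}$. Let $\epsilon$ be sufficiently small in terms of these constants. Suppose a deterministic algorithm returns an $\epsilon$-stationary point on every instance of Assumptions 4.2–4.4, in every dimension, using at most $Q_f<\infty$ $f$-queries and $Q_g<\infty$ $g$-queries. Then*
$$Q_f\ge c\,\mathcal N_f\qquad\text{and}\qquad Q_g\ge c\,\mathcal N_g$$
*for an absolute constant $c>0$.*

Substituting $\chi=\kappa_g$ answers our question.

**Corollary 4.10.** *Let all Lipschitz constants and $\Delta$ equal one, let $\kappa_f,\kappa_g\ge225$, and let $\epsilon$ be sufficiently small. The optimal total number of queries for deterministic algorithms is*
$$\widetilde\Theta\big(n\kappa_g^3\sqrt{\kappa_f+\kappa_g}/\epsilon\big).$$
*The optimal number of $f$-queries is $\widetilde\Theta(n\kappa_g^2\min\{\kappa_f,\kappa_g\}\sqrt{\kappa_f}/\epsilon)$.*

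For $\kappa_f=\kappa_g=\kappa$, the optimal exponent is $7/2$, whereas nesting gives $4$. The general formulas also show where the saving comes from. When $\chi=1$, so that the lower level is nearly quadratic, $\mathcal N_g$ contains the full product $\kappa_g^{5/2}\sqrt{\kappa_f}$. Thus the condition numbers add because lower-level curvature already forces short steps.

## 5 Conclusion

We determined, up to logarithms, how many queries to each level a deterministic method needs for problem (1). In the normalized setting, the maximization multiplies the cost by $\sqrt{1+\kappa_f/\kappa_g}$. Our results concern exact oracles and deterministic algorithms. They do not settle the complexity under random block sampling, which may reduce the factor $n$, or under gradient noise.

## References

[1] Y. Yang, Z. Si, S. Lyu, K. Ji. First-order minimax bilevel optimization. NeurIPS, 2024.

[2] A. Gu, S. Lu, P. Ram, L. Weng. Min-max bilevel multi-objective optimization with applications in machine learning. arXiv:2203.01924.

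[3] Q. Hu, Y. Zhong, T. Yang. Multi-block min-max bilevel optimization with applications in multi-task deep AUC maximization. NeurIPS, 2022.

[4] X. Chen, T. Xiao, K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067.

[5] M. M. Ahmadi, E. Yazdandoost Hamedani. Single-loop projection-free and projected gradient-based algorithms for nonconvex-concave saddle point problems with bilevel structure. arXiv:2404.13021.

[6] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.

[7] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025.

[8] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[9] Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.

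[10] T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.

[11] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[12] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[13] G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[16] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[17] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.

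[18] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[19] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

## A Notations

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\Pi\ge2$ bound $\epsilon$, the constants of Section 4.1 other than $L_{f,2}$, and all their reciprocals. A quantity is *moderate* if its norm is at most $\Pi^{C}$. The notation $\widetilde{\mathcal O}$ hides powers of $\log\Pi$.

## B Proofs of Propositions 4.5 and 4.6

Let $K_i(x)=[\nabla^2_{zx}g_i\ \ \nabla^2_{zz}g_i]$, evaluated at $(x,z_i^*(x))$. Differentiating $\nabla_zg_i(x,z_i^*(x))=0$ gives
$$K_i(x)J_i(x)=0.\tag{3}$$

*Proof of Proposition 4.5.* By (3), $\|\nabla z_i^*\|\le\kappa_g$, so $\|J_i\|\le2\kappa_g$. Also
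$$K_i(x)\big(J_i(x)-J_i(x')\big)=\big(K_i(x')-K_i(x)\big)J_i(x').$$
The $x$-block of $J_i(x)-J_i(x')$ is zero. Strong convexity therefore gives
$$\|J_i(x)-J_i(x')\|\le4\kappa_g^2L_{g,2}\|x-x'\|/\mu_g.$$
It follows that $\nabla_xH=\frac1n\sum_iJ_i^\top\nabla_{(x,z)}f_i$ is Lipschitz in $x$ with constant
$$4\kappa_g^2L_{f,1}+4\kappa_g^2L_{g,2}L_{f,0}/\mu_g=4L_{f,1}\kappa_g^2(1+\chi)\le\ell .$$
Moreover, $\nabla_xH$ is $2L_{f,1}\kappa_g$-Lipschitz in $y$, and $\nabla_yH$ is $2L_{f,1}\kappa_g$-Lipschitz in $x$. Strong concavity gives the Lipschitz bound on the maximizer. Danskin's theorem then gives the smoothness of the maximum. ∎

*Proof of Proposition 4.6.* Put $v=z_{\lambda,i}-z_i^*(x)$. Since $\nabla_zg_i(x,z_{\lambda,i})=-p_i^z/\lambda$, we have $\|v\|\le L_{f,0}/(\lambda\mu_g)$ and
$$d_i-J_i^\top p_i=\lambda J_i^\top\big(\nabla g_i(x,z_{\lambda,i})-\nabla g_i(x,z_i^*(x))\big).$$
The gradient difference equals $K_i^\top v$ plus a remainder of norm at most $L_{g,2}\|v\|^2/2$. By (3), $J_i^\top K_i^\top v=0$, and the claim follows. ∎

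## C Proof of Theorem 4.7

### C.1 Cost of the Routines

We use the following consequence of [19, Proposition 4], obtained by summing its geometric error series.

**Lemma C.1.** *Let a function be $\mu$-strongly convex and $\kappa\mu$-smooth, with minimizer $v^*$. If every gradient has error at most $\delta$, then AGD started at zero satisfies*
$$\|v_k-v^*\|\le\sqrt{2\kappa}\,e^{-k/(2\sqrt\kappa)}\|v^*\|+4\sqrt\kappa\,\delta/\mu .$$

Suppose $v^*$, $\kappa$ and $1/\mu$ are moderate. Then any accuracy $\Pi^{-C}$ takes $\widetilde{\mathcal O}(\sqrt\kappa)$ gradients of accuracy $\Pi^{-C'}$, all evaluated at moderate points.

Our subproblems have moderate solutions whenever their inputs are moderate. Indeed,
$$\|z_i^*(x)\|\le B+\kappa_g\|x\|,\qquad \|z_{\lambda,i}-z_i^*(x)\|\le L_{f,0}/(\lambda\mu_g).$$
Further, $\nabla H$ has a moderate Lipschitz constant, and
$$\|\nabla H(0,y^*(0))\|=\|\nabla\Phi(0)\|\le\sqrt{2L_\Phi\Delta}.$$
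Strong convexity and strong concavity thus bound the solutions of the remaining subproblems. The loops have constant depth, so the tolerances and $1/\lambda$ can be chosen of the form $\Pi^{-C}$ from the outermost loop inward.

Inside Max, replacing $z_i^*(x)$ by $\hat z_i$ changes the $y$-gradient by at most $L_{f,1}\max_i\|\hat z_i-z_i^*(x)\|$, uniformly in $y$. One lower-level solve therefore suffices. The returned vectors always satisfy $\|p_i^z\|\le L_{f,0}$, so Proposition 4.6 applies to Pull. For moderate inputs and any accuracy $\Pi^{-C}$, we obtain these costs:

- Max makes $\widetilde{\mathcal O}\big(n\sqrt{(L_{f,1}+\beta)/(\mu_f+\beta)}\big)$ $f$-queries and $\widetilde{\mathcal O}(n\sqrt{\kappa_g})$ $g$-queries.
- Pull makes no $f$-queries and $\widetilde{\mathcal O}(n\sqrt{\kappa_g})$ $g$-queries.

### C.2 Analysis of LazyMax

Let $p_i^*(x)=\nabla_{(x,z)}f_i(x,y^*(x),z_i^*(x))$, so that $\nabla\Phi=\frac1n\sum_iJ_i^\top p_i^*$. By Proposition 4.5, $p_i^*$ is $4L_{f,1}\kappa_g\kappa_f$-Lipschitz. At most $\chi/\kappa_f$ steps have passed since the last refresh. The error due to reuse is therefore at most
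$$2\kappa_g\cdot4L_{f,1}\kappa_g\kappa_f\cdot\frac{\chi}{\kappa_f}\,\eta=\ell\eta=\frac{\sqrt\epsilon}8 .$$
Choose the tolerances so that $\|d^t-\nabla\Phi(x_t)\|\le\sqrt\epsilon/4$. A returned point is then $\epsilon$-stationary. Since $L_\Phi\le3\ell/2$, every other step satisfies
$$\Phi(x_t)-\Phi(x_{t+1})\ge\frac{\eta\sqrt\epsilon}2-\frac{3\ell\eta^2}4\ge\frac{\epsilon}{32\ell}.$$
There are thus $\mathcal O(\ell\Delta/\epsilon)$ steps, and all iterates are moderate. Pull is called at each step. Max is called $\mathcal O(\ell\Delta\kappa_f/(\chi\epsilon))$ times with $\beta=0$. The costs in C.1 give the theorem for $\kappa_f\le\chi$.

### C.3 Analysis of LazyLL

The function $\Psi(x,y)=H(x,y)+\ell\|x-x_t\|^2$ is $\ell$-strongly convex in $x$ and $\mu_f$-strongly concave in $y$. Let $(x(\bar y),y(\bar y))$ be the saddle point of $\Psi-\frac\beta2\|y-\bar y\|^2$. By strong monotonicity, it is Lipschitz in $\bar y$ with a moderate constant. Exchanging min and max gives
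$$D_t(\bar y)=\max_y\Big\{\min_x\Psi(x,y)-\frac\beta2\|y-\bar y\|^2\Big\}.$$
Thus $-D_t$ is the Moreau envelope of a $\mu_f$-strongly convex function. Hence $D_t$ is $\beta$-smooth, with gradient $\beta(y(\bar y)-\bar y)$. It is strongly concave with modulus $\beta\mu_f/(\beta+\mu_f)\ge\mu_f/2$. At its maximizer we have $y(\bar y)=\bar y$, so $x(\bar y)$ equals
$$x^+=\arg\min_x\ \Phi(x)+\ell\|x-x_t\|^2 .$$

The three nested problems have the following condition numbers:

- at most $2\kappa_f/\chi$ for $D_t$;
- at most $7/2$ for $\varphi_{t,\bar y}$, by Proposition 4.5;
- at most $1+\chi$ for the ascent inside Max.

We can therefore ensure $\|x_{t+1}-x^+\|\le\delta_0:=\sqrt\epsilon/(4(L_\Phi+2\ell))$ with $\widetilde{\mathcal O}(\sqrt{\kappa_f/\chi})$ calls to Max and Pull. One outer step costs
$$\widetilde{\mathcal O}(n\sqrt{\kappa_f})\ \ f\text{-queries}\qquad\text{and}\qquad\widetilde{\mathcal O}\big(n\sqrt{\kappa_f\kappa_g/\chi}\big)\ \ g\text{-queries}.$$

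Since $\nabla\Phi(x^+)=2\ell(x_t-x^+)$, a returned point has gradient norm at most $\sqrt\epsilon/2+(L_\Phi+2\ell)\delta_0\le\sqrt\epsilon$. Every other step satisfies
$$\Phi(x_t)-\Phi(x_{t+1})\ge\ell\|x_{t+1}-x_t\|^2-\tfrac12(L_\Phi+2\ell)\delta_0^2\ge\frac\epsilon{32\ell}.$$
There are $\mathcal O(\ell\Delta/\epsilon)$ steps, each of length at most $\sqrt{\Delta/\ell}+\delta_0$, so all iterates are moderate. Multiplying by the cost per step completes the proof. ∎

## D Proofs of Proposition 4.8 and Theorem 4.9

### D.1 Proof of Proposition 4.8

Order the pieces so that $\tau_1\ge\tau_2\ge\cdots$. Fix a smooth $\sigma:\mathbb R\to[0,1]$ equal to one on $[-2,2]$ and zero outside $[-3,3]$. Define
$$r_k=w-\sum_{i<k}h_i,\qquad E_k=\sigma(r_k/\tau_k)\,h_k,\qquad E=w-\sum_kE_k,\qquad G=\tfrac12E^2 .$$

For $i<k$ and $1\le j\le3$, we have $\|\nabla^jh_i\|\le(A_i/\tau_i)\tau_k^{1-j}$. Hence $\|\nabla^j(r_k/\tau_k)\|\le2\tau_k^{-j}$, and $E_k$ has size $(CA_k,\tau_k)$. Summing gives
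$$\|\nabla(E-w)\|\le C\gamma_1,\qquad\|\nabla^2E\|\le C\gamma_2 .$$

Next,
$$|r_k-(w-h)|\le\sum_{i\ge k}A_i\le\gamma_1\tau_k\le\tau_k.$$
When $w=h$, all cutoffs therefore equal one, and $E=0$. For small $c$ we have $\partial_wE\in[\frac12,2]$. So $E$ has no other zeros, and $|E|\le2|w-h|$.

On the support of $E_k$ we have $|w-h|\le4\tau_k$, hence $|E|\le8\tau_k$. Applying this bound term by term gives
$$|E|\,\|\nabla^2E\|\le C\gamma_1,\qquad|E|\,\|\nabla^3E\|\le C\gamma_2 .$$
The proposition follows from
$$\nabla^2G=\nabla E\nabla E^\top+E\nabla^2E,\qquad \|\nabla^3G\|\le3\|\nabla E\|\|\nabla^2E\|+|E|\|\nabla^3E\|.\qquad∎$$

### D.2 Paths and Leaves

For $N=3m$, define the symmetric matrix $M_N$ by
$$v^\top M_Nv=\|v\|^2+N^2\sum_{j<N}(v_j-v_{j+1})^2 .$$
Let $p_N$ and $q_N$ be the indicators of the first and last $m$ coordinates, scaled to unit norm.

**Lemma D.1.** *We have $I\preceq M_N\preceq5N^2I$. The numbers $p_N^\top M_N^{-1}p_N=q_N^\top M_N^{-1}q_N$ and $p_N^\top M_N^{-1}q_N$ lie in $[\frac15,\frac7{15}]$.*

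*Proof.* The constant vector is an eigenvector with eigenvalue one, and it contributes $1/3$ to each number. The nonzero eigenvalues of the path Laplacian lie between $4\sin^2(\pi/2N)\ge4/N^2$ and $4$. So the other eigenvalues of $M_N$ lie in $[5,5N^2]$. They contribute at most $\frac23\cdot\frac15$ in absolute value. ∎

We construct three instances. Each has a curvature $\Lambda$, a leaf dimension $d$, unit vectors $p,q\in\mathbb R^d$ and a matrix $S\succeq0$. The small absolute constant $c_1$ is fixed in Lemma D.5, and $W$ is the $N\times2$ matrix $(p_N,-q_N)$.

| | I | II | III |
|---|---|---|---|
| bounds | $Q_g$, if $\kappa_f\le\chi$ | $Q_g$, if $\kappa_f>\chi$ | $Q_f$ |
| $\Lambda$ | $c_1L_{f,1}\chi$ | $c_1L_{f,1}\chi$ | $c_1L_{f,1}\min\{\chi,\kappa_f\}$ |
| $m=N/3$ | not used | $\lceil\sqrt{\kappa_f/\chi}\rceil$ | $\lfloor\sqrt{\kappa_f}/15\rfloor$ |
| $d$ | $1$ | $N$ | $2$ |
| $p,\ q$ | $1,\ 1$ | $p_N,\ q_N$ | $(1,0),\ (0,1)$ |
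| $S$ | $0$ | $M_N-I$ | $W^\top M_N^{-1}W$ |

In all three cases,
$$p^\top(I+S)^{-1}q\ge\tfrac1{11},\qquad q^\top(I+S)^{-1}q\ge\tfrac1{11}.\tag{4}$$
Case I is immediate, and case II is Lemma D.1. In case III, every entry of the $2\times2$ inverse is at least $\frac15/(\frac{22}{15})^2>\frac1{11}$.

### D.3 A Hard Function on a Tree

Fix two smooth nondecreasing functions. The function $\theta$ is zero on $(-\infty,0]$ and one on $[1,\infty)$. The function $\psi\ge0$ has $\psi'=22$ on $[-1,23]$ and $\psi'=0$ outside $[-2,24]$. Put
$$t_k=2^{3k/4},\qquad \bar P_0=\sup\psi,\qquad\bar P_k=2\bar P_{k-1}+3\bar P_0t_k .$$
Then $\bar P_k\le C2^k$.

Take a complete binary tree of height $K\ge1$, with $T=2^K$ leaves at height zero. Give each node $\nu$ two scalars $a_\nu,b_\nu$. At a leaf, set $P_\nu=\phi_\nu=\psi(a_\nu)$. At a node of height $k\ge1$ with children $l,r$, set
$$P_\nu=\big(1-\theta(a_\nu-1)\big)P_l+\theta(a_\nu-2)P_r+\phi_\nu,$$
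$$\phi_\nu=\bar P_{k-1}\theta(a_\nu-1)+t_k\Big[\big(\theta(b_l)+\theta(a_\nu)\big)\psi(a_\nu)+\theta(b_r)\psi(b_\nu)\Big].$$
Informally, $a_\nu$ switches from the left subtree to the right one, and $b_\nu$ records that both are finished. By induction, $0\le P_\nu\le\bar P_k$, and $P_\nu$ is nondecreasing in every scalar.

Call the coefficients of $P_l$ and $P_r$ *gates*, and let $\omega_\nu$ be the product of the gates leading from the root to $\nu$. Then
$$P:=P_{\rm root}=\sum_{k=0}^KP^{(k)},\qquad P^{(k)}=\sum_{\text{height}(\nu)=k}\omega_\nu\phi_\nu .$$

We read the scalars from a vector $u=(u_\nu)_\nu$. At a leaf, $u_\nu\in\mathbb R^d$, $a_\nu=p^\top u_\nu$ and $b_\nu=q^\top u_\nu$. At height $k\ge1$, $u_\nu=t_k(a_\nu,b_\nu)$. Let $u^{(k)}$ collect the coordinates at height $k$, and define
$$F_0(u)=\sum_k\frac{\|u^{(k)}\|^2}{2t_k}+\frac12\sum_{\text{leaves }\nu}u_\nu^\top Su_\nu-P(u).$$

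**Lemma D.2.** *If $\|\nabla F_0(u)\|\le1$, then $b_{\rm root}\ge1$.*

*Proof.* We show by induction on the height that $\omega_\nu=1$ implies $b_\nu\ge1$.

Let $\nu$ be a leaf with $\omega_\nu=1$. Put $\xi_a=\partial P/\partial a_\nu=\psi'(a_\nu)$ and $\xi_b=\partial P/\partial b_\nu\ge0$. Then
$$u_\nu=(I+S)^{-1}(v+\xi_ap+\xi_bq)\qquad\text{for some }\|v\|\le1.$$
By (4),
$$-1\le a_\nu\le1+\xi_a+\xi_b,\qquad b_\nu\ge(\xi_a+\xi_b)/11-1 .$$
If $b_\nu<1$, then $\xi_a+\xi_b<22$. This gives $a_\nu\in[-1,23]$ and so $\xi_a=22$, a contradiction.

Now let $\nu$ be an internal node with $\omega_\nu=1$. The gradient bound and $0\le P_l,P_r\le\bar P_{k-1}$ give
$$a_\nu\ge-1+\big(\theta(b_l)+\theta(a_\nu)\big)\psi'(a_\nu),\qquad b_\nu\ge-1+\theta(b_r)\psi'(b_\nu).$$
If $a_\nu\le1$, then $\omega_l=1$, and $\theta(b_l)=1$ by induction. Otherwise $\theta(a_\nu)=1$. In both cases $a_\nu\ge-1+\psi'(a_\nu)$, which forces $a_\nu\ge21$. Hence $\omega_r=1$ and $\theta(b_r)=1$. The second inequality now gives $b_\nu\ge21$. ∎

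**Lemma D.3.** *Suppose that every scalar at each height $k$ is a linear functional of norm at most $5/(st_k)$, for some $s>0$. Then $P^{(k)}$ has size $(C2^k,st_k)$.*

*Proof.* A left gate vanishes with all its derivatives when $a_\nu\ge2$, and a right gate does so when $a_\nu\le2$. At any point, at most one summand of $P^{(k)}$ therefore has a nonzero value or derivative. The gates lie in $[0,1]$, so the product rule gives
$$\|\nabla^j\omega_\nu\|\le\Big(\sum_{i>k}\frac{C}{st_i}\Big)^j\le C(st_k)^{-j},\qquad 0\le j\le3 .$$
Finally, $\phi_\nu$ has size $(C2^k,st_k)$. ∎

Order the scalars recursively as follows: left subtree, $a_\nu$, right subtree, $b_\nu$.

**Lemma D.4.** *Let $\nu$ be a leaf, and suppose all scalars after $b_\nu$ vanish. Suppose also that $b_\nu=0$, or that the factor $\theta(b_\nu)$ is replaced by zero. Then every $P^{(k)}$ has zero derivative with respect to $b_\nu$ and all later scalars.*

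*Proof.* Consider an ancestor $\nu'$ that has $\nu$ in its left subtree. Then $a_{\nu'}=0$. Near the given point, its left gate is identically one and its right gate is identically zero. So the scalars in question matter only through the terms $\phi_{\nu'}$ of ancestors of $\nu$. Every summand of such a term that involves one of these scalars contains either the deleted factor or a factor $\theta$ evaluated at a nonpositive number. Its gradient vanishes. ∎

### D.4 The Instances

**Parameters.** Let $m_g=\lfloor\sqrt{\kappa_g}/12\rfloor$ and $N_g=3m_g$. Write $\bar M,\bar p,\bar q$ for $M_{N_g},p_{N_g},q_{N_g}$. Set $s=\sqrt\epsilon/(\Lambda N_g^2)$, and take the largest $K$ with $\Lambda s^2\bar P_K\le\Delta$. Then
$$T=\Theta(\Lambda\kappa_g^2\Delta/\epsilon).\tag{5}$$
Put $R=T^{2/5}$, $\delta=T^{-1/10}$ and $\rho=L_{f,0}/L_{f,1}$. As $\epsilon\to0$ with the constants fixed, $s$ is of order $T^{-1/2}$. Hence
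$$\delta\to0,\qquad sKR\to0,\qquad \delta R/T^{1/4}\to\infty.\tag{6}$$

Fix a smooth nondecreasing $\varrho$ with $\varrho(t)=t$ on $[0,1]$ and $\varrho(t)=2$ for $t\ge3$. The radial map $\pi_r(v)=r\varrho(\|v\|/r)\,v/\|v\|$ is the identity on the ball of radius $r$. It has size $(Cr,r)$ in every dimension.

**Lower level.** The vector $x$ has the same coordinates as $u$. Let $z=(\zeta,w)$, where $w\in\mathbb R$ and $\zeta$ contains a path $\zeta_j\in\mathbb R^{N_g}$ for each coordinate $j$ of $x$. Each path is read at both ends:
$$u_j^-=\frac{\bar p^\top\zeta_j}{s\,\bar p^\top\bar M^{-1}\bar p},\qquad u_j^+=\frac{\bar q^\top\zeta_j}{s\,\bar q^\top\bar M^{-1}\bar p}.$$
Both maps $\zeta\mapsto u^\pm$ have norm at most $5/s$. In $P$, read the scalars $b_\nu$ of the leaves from $u^+$, and all other scalars from $u^-$. Define
$$h(\zeta)=\frac{2\Lambda s^2}{L_{f,0}}\sum_{k=0}^K\Big[\frac{1-\delta}2\,t_k\big\|\pi_R\big((u^-)^{(k)}/t_k\big)\big\|^2-P^{(k)}\Big].$$
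The two terms in brackets have sizes $(CR^2t_k,sRt_k)$ and $(C2^k,st_k)$. For this decomposition of $h$,
$$\gamma_1\le\frac{C\Lambda s}{L_{f,0}}\big(KR+T^{1/4}\big)\to0,\qquad\gamma_2\le\frac{C\Lambda}{L_{f,0}}\sum_k\big(t_k^{-1}+2^{-k/2}\big)\le\frac{C\Lambda}{L_{f,0}}.$$
Take $G$ from Proposition 4.8 and set
$$g(x,z)=2\mu_g\Big[\sum_j\Big(\tfrac12\zeta_j^\top\bar M\zeta_j-N_g^2x_j\,\bar p^\top\zeta_j\Big)+G(\zeta,w)\Big].$$
Since $\min_wG(\zeta,w)=0$ for every $\zeta$, the minimizer is
$$\zeta_j^*=N_g^2x_j\bar M^{-1}\bar p,\qquad w^*=h(\zeta^*).$$
At this point, $u^+=u^-=u:=N_g^2x/s$.

**Upper level.** Let $\zeta^{(0)}$ collect the paths of the leaves. Define a linear map $\Sigma$ and a matrix $Y$ as follows.

- In I, $y\in\mathbb R$, $\Sigma=0$ and $Y=1$.
- In II, each leaf has $y_\nu\in\mathbb R^{N-1}$, with $(\Sigma\zeta^{(0)})_{\nu,j}=sN(u^+_{\nu,j}-u^-_{\nu,j+1})$ and $Y=I$.
- In III, each leaf has $y_\nu\in\mathbb R^N$, with $(\Sigma\zeta^{(0)})_\nu=sWu_\nu^-$, and $Y$ acts as $M_N$ on each $y_\nu$.

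At $\zeta^*$, each case gives
$$(\Sigma\zeta^{(0)})^\top Y^{-1}\Sigma\zeta^{(0)}=s^2\sum_{\text{leaves }\nu}u_\nu^\top Su_\nu.\tag{7}$$
Let $\varpi(0)=\varpi'(0)=0$ and $\varpi''(t)=\theta(2t-1)$. Set
$$\begin{aligned}f(x,y,z)={}&\frac{L_{f,0}}2w+\frac{\delta\Lambda N_g^4}2\sum_k\frac{\|x^{(k)}\|^2}{t_k}+\sqrt{2\mu_f\Lambda}\,\big\langle\pi_\rho(y),\Sigma\pi_\rho(\zeta^{(0)})\big\rangle\\&-\mu_fy^\top Yy-c_2L_{f,1}\rho^2\varpi(\|y\|/\rho).\end{aligned}$$

**Blocks.** We designate the following terms as *links*.

- In I, the factor $\theta(b_\nu)$ for each leaf $\nu$.
- In II, the summand $u^+_{\nu,j}$ in $\Sigma$, for each leaf $\nu$ and $m<j\le2m$.
- In III, the summand $N^2(y_{\nu,j}-y_{\nu,j+1})^2$ in $y^\top Yy$, for each leaf $\nu$ and $m<j\le2m$.

The pair $(f_i,g_i)$ is obtained by multiplying each link $e$ by a weight $\alpha_{e,i}\in[0,2]$, where $\frac1n\sum_i\alpha_{e,i}=1$. Write $\Sigma_i,Y_i$ for the weighted maps. Weights change the size bounds only by absolute factors, and they preserve Lemma D.4.

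The solution $\zeta^*$ is common to all blocks, and $f_i(x,y,z_i^*(x))$ is affine in the weights. Thus $H$ and $\Phi$ are the same as for unit weights.

**Lemma D.5.** *There are absolute constants $c_1,c_2>0$ such that, for small $\epsilon$ and all admissible weights, Assumptions 4.2–4.4 hold. Moreover, every $\epsilon$-stationary $x$ has $b_{\rm root}\ge1$ at $u=N_g^2x/s$.*

*Proof.* By Proposition 4.8 and Lemma D.1,
$$\nabla^2_{zz}g_i\succeq\mu_gI,\qquad\|\nabla^2g_i\|\le2\mu_g(6N_g^2+\tfrac32)\le L_{g,1},\qquad\|\nabla^3g_i\|\le\frac{C\mu_g\Lambda}{L_{f,0}}\le Cc_1L_{g,2}.$$

We have $\|\Sigma_i\|\le CN$ in II and $\|\Sigma_i\|\le5$ in III. The table in D.2 then gives $\sqrt{2\mu_f\Lambda}\,\|\Sigma_i\|\le C\sqrt{c_1}L_{f,1}$. The coupling term of $f_i$ therefore has size $(C\sqrt{c_1}L_{f,1}\rho^2,\rho)$. Its first three derivatives are at most $C\sqrt{c_1}$ times $L_{f,0}$, $L_{f,1}$ and $L_{f,2}$, respectively.

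The function $c_2L_{f,1}\rho^2\varpi(\|y\|/\rho)$ is convex and vanishes for $\|y\|\le\rho/2$. Its second and third derivatives are at most $Cc_2L_{f,1}$ and $Cc_2L_{f,2}$. For $\|y\|\ge\rho$, its Hessian is at least $c_2\varpi'(1)L_{f,1}I$. For $\|y\|\le\rho$, the coupling is linear in $y$.

Finally, $Y_i\succeq I$ and $2\mu_f\|Y_i\|\le\frac{18}{25}L_{f,1}$, while the Hessian of the $x$-term tends to zero. Choosing first $c_2$ and then $c_1$ small proves Assumptions 4.2 and 4.3.

Next, $\Phi(x)=\Lambda s^2F_1(u)$, where
$$F_1(u)=\sum_k\Big[\frac{\delta\|u^{(k)}\|^2}{2t_k}+\frac{1-\delta}2\,t_k\|\pi_R(u^{(k)}/t_k)\|^2\Big]+\mathcal E(u^{(0)})-P(u).$$
Here $\Lambda s^2\mathcal E$ is the maximum over $y$ of the last three terms of $f$, evaluated at $\zeta^*$. As a function of the vector $\Sigma\pi_\rho(\zeta^{(0)})$, this maximum is convex, nonnegative and zero at zero. When $u^{(0)}$ moves outward along a ray, so does that vector. Thus $\mathcal E$ is nonnegative and nondecreasing along rays.

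It follows that $F_1(0)\le0$ and $F_1\ge-\bar P_K$, so the initial gap is at most $\Delta$. Also $y^*(0)=0$ and $\|z_i^*(0)\|=2\Lambda s^2\psi(0)/L_{f,0}\to0$. This proves Assumption 4.4.

Suppose $\|u^{(0)}\|\le R$. By (6), both $\zeta^{*(0)}$ and $\sqrt{\Lambda/(2\mu_f)}\,Y^{-1}\Sigma\zeta^{*(0)}$ have norm below $\rho/2$. The second vector is then a critical point of $f$ in $y$, and hence its maximizer. By (7), $\mathcal E=\frac12\sum_\nu u_\nu^\top Su_\nu$. Consequently, $F_1=F_0$ on the open set where $\|u^{(k)}\|<Rt_k$ for all $k$.

Outside this set, $\|u^{(k)}\|\ge Rt_k$ for some $k$. The radial derivative of $F_1$ in $u^{(k)}$ is then at least
$$\delta R-\|\nabla_uP\|\ge\delta R-CT^{1/4}>1,$$
by Lemma D.3 with $s=1$ and by (6). Since $\nabla\Phi(x)=\sqrt\epsilon\,\nabla F_1(u)$, Lemma D.2 completes the proof. ∎

### D.5 Information Revealed by a Query

Order the coordinates of $(x,y,z)$ as follows. Put $w$ first, together with $y$ in case I. Then follow the tree order, listing the $d$ coordinates of each leaf consecutively. Each coordinate $j$ stands for $x_j$ followed by the entries of $\zeta_j$. In II, insert $y_{\nu,j}$ between the leaf coordinates $(\nu,j)$ and $(\nu,j+1)$. In III, insert all of $y_\nu$ between $(\nu,1)$ and $(\nu,2)$. The links inherit this order.

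For a link $e=(\nu,j)$, with $j=1$ in case I, define the following subspaces.

- In I and II, $V_e$ is spanned by the coordinates up to the end of $\zeta_{\nu,j}$. For $0\le l\le m_g$, $V_e^l$ is spanned by those up to entry $m_g+l$ of $\zeta_{\nu,j}$.
- In III, $V_e$ is spanned by the coordinates up to $y_{\nu,j}$.

We regard $g_i$ as a function of $(x,y,z)$ that is constant in $y$.

**Lemma D.6.** *In each case below, the values and gradients of $f_i$ and $g_i$ do not depend on the weights of links after $e$.*

1. *In I and II, at a point of $V_e^l$ with $l<m_g$, they do not depend on $\alpha_{e,i}$ either. Moreover, $\nabla f_i\in V_e^l$ and $\nabla g_i\in V_e^{l+1}$.*
2. *In I and II, if $\alpha_{e,i}=0$, then at a point of $V_e$ both gradients lie in $V_e$.*
3. *In III, at a point of $V_e$, we have $\nabla g_i\in V_e$. The only possible entry of $\nabla f_i$ outside $V_e$ is at $y_{\nu,j+1}$, and it vanishes if $\alpha_{e,i}=0$.*

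*Proof.* In every case, Lemma D.4 applies at the leaf $\nu$. So the gradients of the $P^{(k)}$ lie in the span of the earlier coordinates and $\nabla_\zeta a_\nu$, which is inside the given subspace. The remaining pieces of $h$ reach only the first thirds of paths with $u_{j'}^-\ne0$. By the last statement of Proposition 4.8, $\nabla G$ stays in the subspace.

The quadratic part of $g_i$ couples $x_{j'}$ with the first third of $\zeta_{j'}$, and each path entry with its neighbors. It adds at most one coordinate in case 1, and none in cases 2 and 3.

The Jacobian of $\pi_\rho$ at $v$ is a combination of $I$ and $vv^\top$. Hence $\nabla f_i$ is a combination of the $w$-direction and the vectors
$$x^{(k)},\quad y,\quad\zeta^{(0)},\quad\Sigma_i\zeta^{(0)},\quad\Sigma_i^\top y,\quad Y_iy .$$
Only the last three could leave the subspace, and in I none does.

- In II, we have $\alpha_{e,i}u^+_{\nu,j}=u^-_{\nu,j+1}=0$, so $\Sigma_i\zeta^{(0)}$ vanishes from $y_{\nu,j}$ onward. Since $y$ also vanishes from there onward, $\Sigma_i^\top y$ reaches no further than the first third of $\zeta_{\nu,j}$.
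- In III, $(\Sigma\zeta^{(0)})_\nu$ is a multiple of $p_N$, and $q_N^\top y_\nu=0$. So only $Y_iy$ can leave $V_e$. Its sole entry outside $V_e$ is $-\alpha_{e,i}N^2y_{\nu,j}$, at $y_{\nu,j+1}$.

Finally, each weight claimed to be irrelevant multiplies a term with zero value and zero gradient. That term contains $\theta(0)$ in I, a product of two vanishing factors in II, and the square of a vanishing difference in III. ∎

### D.6 Proof of Theorem 4.9

Add $Q_f+Q_g+1$ dimensions to each of $x,y,z$. For matrices $U_x,U_y,U_1,\dots,U_n$ with orthonormal columns, define
$$\tilde f_i=f_i(U_x^\top x,U_y^\top y,U_i^\top z)-\mu_f\big(\|y\|^2-\|U_y^\top y\|^2\big),$$
$$\tilde g_i=g_i(U_x^\top x,U_i^\top z)+\mu_g\big(\|z\|^2-\|U_i^\top z\|^2\big).$$
This instance satisfies the same assumptions, and its objective is $\Phi(U_x^\top x)$.

We choose the columns and weights while the algorithm runs. To *expose* a coordinate, we fix its column orthogonal to the existing columns of its matrix and to the corresponding parts of all queries so far, including the current one. The extra dimensions make this possible. After rotation, every query is supported on coordinates exposed before it was made.

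There is one phase for each link $e$, in order.

- In I and II, begin by exposing $V_e^0$ for every block. The first $m_g$ queries to $g_i$ in the phase successively expose $V_e^1,\dots,V_e^{m_g}$ for block $i$. After these queries, the block is *spent*.
- In III, begin by exposing $V_e$. A block is spent when its first $f$-query of the phase arrives, before that query is answered.

Each of the first $\lceil n/2\rceil-1$ spent blocks receives $\alpha_{e,i}=0$, and all of $V_e$ is exposed for it. When one more block is spent, all remaining blocks, including that one, receive the weight
$$\frac{n}{\lfloor n/2\rfloor+1}\le2.$$
The phase then ends. In III, we expose $y_{\nu,j+1}$ to answer the pending query.

During a phase, all blocks have the same exposed $x$- and $y$-coordinates. In III, $g_i$ contains no weights. Lemma D.6 therefore shows that every answer depends only on columns and weights already fixed.

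Suppose the algorithm stops before the last phase ends. Choose the remaining columns orthogonal to its output as well, and complete the weights admissibly. The transcript is consistent with the resulting instance. The output has $b_{\rm root}=0$, so by Lemma D.5 it is not $\epsilon$-stationary. A correct algorithm must therefore complete every phase.

There are $T$ links in I, and $Tm$ links in II and III. Each phase costs at least $nm_g/2$ $g$-queries in I and II, and at least $n/2$ $f$-queries in III. By (5),
$$\begin{aligned}
\text{I:}\quad&Q_g\ge\tfrac n2Tm_g\ge c\,\frac{nL_{f,1}\Delta}\epsilon\,\kappa_g^{5/2}\chi,\\
\text{II:}\quad&Q_g\ge\tfrac n2Tm\,m_g\ge c\,\frac{nL_{f,1}\Delta}\epsilon\,\kappa_g^{5/2}\sqrt{\chi\kappa_f},\\
\text{III:}\quad&Q_f\ge\tfrac n2Tm\ge c\,\frac{nL_{f,1}\Delta}\epsilon\,\kappa_g^2\min\{\chi,\kappa_f\}\sqrt{\kappa_f}.
\end{aligned}$$
The first two lines give $Q_g\ge c\,\mathcal N_g$ in their respective regimes, and the third gives $Q_f\ge c\,\mathcal N_f$. ∎
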